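# Virtual Noise Schedules Are Minimum Cuts: Matching Lower Bounds for the Generalization of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Neu, Dziugaite, Haghifam and Roy bounded the generalization error of stochastic gradient descent (SGD) by three statistics of its path: gradient variance, gradient sensitivity, and flatness at the output. Their bound contains a free schedule of virtual noise. We ask what the infimum over this schedule computes, and show that it is the worst generalization error compatible with the three statistics. For multi-pass SGD this holds up to universal constants, for statistics that vary with both time and perturbation scale, under mild regularity conditions and apart from the contribution of the first pass.

The proof is a max-flow min-cut theorem. Schedules are cuts in the plane of time and scale, and the dual flows show how SGD can carry bits of its training set from microscopic to macroscopic scales. We deduce a closed formula for the worst case. We also obtain an integral test, stricter than Osgood's, that decides when vanishing gradient variance forces generalization. For one-pass SGD with step size $n^{-1/2}$, bounded variance and quadratic sensitivities, the worst-case error is $\Theta(1/\sqrt{\log n})$.

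## 1. Introduction

Stochastic gradient descent often generalizes well on non-convex problems, even when stability bounds based on global smoothness (Hardt et al., 2016) are vacuous. This motivates bounds that inspect the loss only where the algorithm travels. Neu et al. (2021) obtained such a bound by adding a Gaussian random walk to the iterates within the proof. They analyzed the resulting path with the tools of Russo and Zou (2016), Xu and Raginsky (2017) and Pensia et al. (2018). Since the noise is virtual, its variance at every step can be chosen freely. The authors left this choice open, and they doubted that their result would admit matching lower bounds.

Later work has mostly modified the bound. Wang and Mao (2022) trade the gradient sensitivity for a larger notion of variance and optimize a constant noise level. Lugosi and Neu (2022) remove the flatness term for infinitely smooth losses. Xiong et al. (2025) and Dupuis et al. (2025) use perturbations that do not accumulate, while Peng et al. (2025) and Partohaghighi (2026) let them depend on the training run.

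The known negative results are of two kinds. Haghifam et al. (2023) exhibit convex problems on which gradient descent generalizes but a Gaussian-perturbation analysis cannot show it. Other works lower-bound the generalization error over classes defined by global convexity, Lipschitz or smoothness assumptions (Koren et al., 2022; Nikolakakis et al., 2023; Schliserman et al., 2024; Vansover-Hager et al., 2025). Neither kind determines what the pathwise statistics themselves imply.

We ask a question that appears not to have been considered: *what does the optimization over noise schedules compute?* One might expect only the best output of a particular proof. We show that it computes the worst generalization error among all problems with the given statistics. Within the conditions of our main theorem, no analysis based on these statistics can gain more than a constant factor.

The reason is a duality. A schedule is an increasing curve in the plane of time and scale. Every bit of the sample that ends up stored at a large scale must cross this curve, and the bound of Neu et al. adds up the capacity along it. We prove that the smallest capacity is attained, up to a constant, by a flow of bits. We then build a loss on which SGD carries out this flow.

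The viewpoint is inspired by Ford and Fulkerson (1956) and by the quadratic version of Duffin (1962), although we need a separate proof because our capacities are shared between scales. Using parameters as memory and programming SGD through its loss are established devices (Abbe and Sandon, 2020; Schliserman et al., 2024). What is new is the duality, together with a construction that respects a prescribed budget at every time and scale simultaneously.

**Notation.** The norm is Euclidean, $I$ denotes mutual information, and $\xi$ is a standard Gaussian vector independent of everything else. We write $a\asymp b$ if the ratio lies between two positive universal constants. A function $\phi:[0,\infty)\to[0,\infty)$ is *regular* if it is continuous, nondecreasing, positive on $(0,\infty)$, and $\phi(x)/x^2$ is nonincreasing. Examples are positive constants, squares of nonzero concave moduli of continuity, and their sums.

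## 2. Background

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample and $S'$ an independent copy. The loss $\ell(w,z)$ is positive and differentiable in $w\in\mathbb R^d$, and $\ell(w,Z)$ is $R$-subgaussian for every $w$. Write $L(w,S)$ for the average loss on $S$, $g=\nabla_w\ell$, and $\bar g(w)=\mathbb E g(w,Z)$.

Fix step sizes $\eta_t>0$ and batches $J_t\subseteq[n]$ of sizes $b_t$. Starting from $W_1$, drawn independently of $S$, SGD computes
$$W_{t+1}=W_t-\eta_tG_t,\qquad G_t=\frac1{b_t}\sum_{j\in J_t}g(W_t,Z_j),\qquad t=1,\dots,T.$$
Its output is $W=W_{T+1}$, and its generalization error is $\mathrm{gen}=\mathbb E[L(W,S')-L(W,S)]$. A *problem* consists of a dimension, a data distribution, a loss, and a law for $W_1$.

The statistics of Neu et al., averaged over the run, are
$$V_t=\mathbb E\|G_t-\bar g(W_t)\|^2,\qquad \Gamma_t(x)=\mathbb E\|\bar g(W_t+x\xi)-\bar g(W_t)\|^2,$$
$$\Delta(x)=\big|\mathbb E[L(W+x\xi,S)-L(W,S)]\big|+\big|\mathbb E[L(W+x\xi,S')-L(W,S')]\big|.$$
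They use the difference of the two expectations in $\Delta$. Requiring each to be small only strengthens our lower bounds. Applying Theorem 1 of Xu and Raginsky (2017) to $W+x\xi$ gives
$$|\mathrm{gen}|\le R\sqrt{2I(S;W+x\xi)/n}+\Delta(x).\tag{1}$$

## 3. The worst-case generalization error of SGD

Our results involve the following objects.

- A *profile* consists of numbers $v_t>0$, regular functions $\gamma_t$ and $D$, and an arbitrary finite scale $\bar\sigma>0$. A problem *obeys* it if $V_t\le v_t$, $\Gamma_t(x)\le\gamma_t(x)$ and $\Delta(x)\le D(x)$ for all $t$ and all $x\le\bar\sigma$.
- The *worst-case error* $\mathcal G$ is the supremum of $|\mathrm{gen}|$ over all problems that obey the profile. Here $n$, $R$, the step sizes and the batches are fixed.
- The *budget* of step $t$ is $f_t(x)=\eta_t^2(v_t+\gamma_t(x))$. The *minimum cut* of the steps after time $r$ is
$$C_r(\sigma)=\inf\Big\{\sum_{t=r+1}^T\frac{f_t(x_t)}{x_{t+1}^2-x_t^2}\ :\ 0=x_{r+1}<\dots<x_{T+1}\le\sigma\Big\}.$$
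We call $(x_t)$ a *schedule*. In the analysis of Neu et al., $x_t^2$ is the virtual variance accumulated before step $t$.

We need a condition saying that no single step dominates the cut: for some $A>0$,
$$f_t(x)\le\max\{2f_t(0),Ax^2\}\ \ (t>r,\ x\ge0),\qquad C_r(\sigma)\ge2A\log\Big(e+\frac{A\sigma^2}{f_{r+1}(0)}\Big).\tag{2}$$
By regularity, the first inequality always holds for some finite $A$, which scales with the square of the step size.

**Theorem 1.** *For every profile and every $\sigma\in(0,\bar\sigma]$,*
$$\mathcal G\le R\sqrt{2C_0(\sigma)/n}+D(\sigma).\tag{3}$$
*Conversely, suppose that for some $r<T$ the batches $J_1,\dots,J_r$ are disjoint and cover at least half of the sample. Suppose that each later step either uses only these examples or has $v_t\le\gamma_t(0)$. If (2) holds and $C_r(\sigma)\ge c_0$, then*
$$\mathcal G\ge c\,\min\Big\{R\sqrt{C_r(\sigma)/n},\ D(\sigma)\Big\}.\tag{4}$$
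*The constants $c,c_0>0$ are universal. The lower bound is witnessed in dimension at most $C_r(\sigma)+2$ by a bounded $C^\infty$ loss that is affine near every iterate.*

Up to its constant, (3) is the theorem of Neu et al. Our contribution is (4), proved in Section 4. At the scale where the two terms balance, their minimum and their sum are comparable. The bounds then match whenever $C_0\asymp C_r$. This is the case if the first $r$ budgets are small enough, and also in the time-independent setting below. The first $r$ steps are omitted from (4) because our construction spends them reading the sample.

The condition on the batches covers every run whose first pass partitions the sample, whatever happens afterwards. It also covers one-pass runs when only the sum $V_t+\Gamma_t$ is constrained, which is how these quantities enter (3). Indeed, given a regular bound $F_t$ on the sum with $F_t(0)>0$, take $v_t=F_t(0)/2$ and $\gamma_t=F_t/2$. Section 5.1 treats one pass with separate constraints.

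### 3.1 A closed formula for time-independent profiles

Let $\eta_t=\eta$, $v_t=v$ and $\gamma_t=\gamma$. Put
$$\tau=\eta T,\qquad F=v+\gamma,\qquad \Phi(\sigma)=\int_0^\sigma\frac{2x\,dx}{F(x)}.$$

**Lemma 2.** *For every $r<T$, we have $C_r(\sigma)\le\tau^2/\Phi(\sigma)$. If $r\le2T/3$ and $T\ge6\log_2(F(\sigma)/F(0))$, then $C_r(\sigma)\ge\tau^2/(72\Phi(\sigma))$.*

**Proof.** Let $\varphi_t=\Phi(x_{t+1})-\Phi(x_t)$. Since $F$ is nondecreasing,
$$F(x_t)\varphi_t\le x_{t+1}^2-x_t^2\le F(x_{t+1})\varphi_t.$$
Choosing $\varphi_t=\Phi(\sigma)/(T-r)$ proves the upper bound. In any schedule, at most $\log_2(F(\sigma)/F(0))\le T/6$ steps have $F(x_{t+1})>2F(x_t)$. At least $T/6$ steps remain, and each costs at least $\eta^2/(2\varphi_t)$. Cauchy–Schwarz and $\sum_t\varphi_t\le\Phi(\sigma)$ give the lower bound. ∎

**Corollary 3.** *Suppose that the first $r\le T/2$ batches partition the sample, and let*
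$$\mathcal B=\inf_{0<\sigma\le\bar\sigma}\Big\{\frac{R\tau}{\sqrt{n\Phi(\sigma)}}+D(\sigma)\Big\}.$$
*If $17R\sqrt{c_0/n}\le\mathcal B\le D(\bar\sigma)$, then $\mathcal G\asymp\mathcal B$ for all sufficiently large $T$, with $\tau$ held fixed.*

**Proof.** The upper bound follows from (3) and Lemma 2. The first term in $\mathcal B$ decreases continuously from infinity, and at $\bar\sigma$ it is at most $\mathcal B\le D(\bar\sigma)$. So the two terms agree at some $\sigma$, where each is at least $\mathcal B/2$. For large $T$, Lemma 2 gives $C_r(\sigma)\ge\tau^2/(72\Phi(\sigma))\ge c_0$. Taking $A$ proportional to $\eta^2$ shows that (2) also holds for large $T$. Now apply (4). ∎

The main example is $\gamma(x)=\beta^2x^2$, which holds with $\beta^2=\mu^2d$ for a $\mu$-smooth loss. Here $\Phi(\sigma)=\lambda/\beta^2$ with $\lambda=\log(1+\beta^2\sigma^2/v)$, and we may take $A=2\eta^2\beta^2$. The logarithm in (2) is at most $1+\lambda$. Hence, for $r\le 2T/3$, the lower bound of Lemma 2 and condition (2) both hold as soon as
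$$T\ge17(1+\lambda),\tag{5}$$
*whatever the step size*. The worst-case error is then
$$\mathcal G\asymp\inf_{0<\sigma\le\bar\sigma}\Big\{\frac{R\beta\tau}{\sqrt{n\log(1+\beta^2\sigma^2/v)}}+D(\sigma)\Big\}.$$
With a constant noise level, the first term stalls at $R\beta\tau/\sqrt n$ as $v$ decreases. This is the large-batch saturation observed by Neu et al. In the range of Corollary 3, the true worst case keeps improving, but only logarithmically.

### 3.2 When does small gradient variance force generalization?

If the gradient variance is zero, SGD ignores its sample. The next result determines how regular the population gradient must be for this observation to survive a small positive variance.

**Corollary 4.** *Fix $n,R,\tau,\bar\sigma$ and regular functions $\gamma,D$ with $D(0)=0$. Then $\mathcal G\to0$ as $v\to0$, uniformly over constant-step runs with $\eta T=\tau$, if and only if*
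$$\int_0^1\frac{x\,dx}{\gamma(x)}=\infty.$$

**Proof.** If the integral diverges, then $\Phi(\sigma)\to\infty$ for each fixed $\sigma$. By (3) and Lemma 2, the limit superior is at most $D(\sigma)$, which can be made arbitrarily small.

If it converges, choose $\sigma\le\bar\sigma$ with $\int_0^\sigma2x\,dx/\gamma(x)\le\tau^2/(72c_0)$. For every $v>0$, full batches with $r=1$ and large $T$ satisfy the hypotheses of (4). They give $\mathcal G\ge c\min\{R\sqrt{c_0/n},D(\sigma)\}$, which does not depend on $v$. ∎

One might have guessed Osgood's (1898) uniqueness criterion for the modulus $\sqrt\gamma$, namely $\int_0^1dx/\sqrt{\gamma(x)}=\infty$. For $\gamma(x)=x^2\log^p(e+1/x)$, that criterion allows $p\le2$, whereas the correct condition is $p\le1$. The difference arises because $\Gamma_t$ is an average. A run can cross each small scale in a brief burst at a random time while keeping this average low.

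## 4. Analysis

Suppose that one bit of the sample is stored as the sign of a coordinate of magnitude $Q_t$. A perturbation of size $x$ is likely to corrupt the bit only if $Q_t\lesssim x$. If the population gradient pushes the coordinate outwards by $\delta$, it contributes about $\delta^2$ to $\eta_t^2\Gamma_t(x)$ at those scales, and almost nothing at smaller ones. This suggests the following definition.

A *flow of size $K$* is a random sequence $0=Q_{r+1}\le\dots\le Q_{T+1}=\sigma$, taking finitely many values, such that
$$K\,\mathbb E\big[(Q_{t+1}-Q_t)^2\,\mathbf 1\{Q_t\le x\}\big]\le f_t(x)\qquad(r<t\le T,\ x\ge0).\tag{6}$$
Thus $K$ bits, each following a copy of $Q$, can reach scale $\sigma$ within the budget.

### 4.1 Flows and cuts

Our main technical result identifies the largest size of a flow.

**Theorem 5.** *Let $f_{r+1},\dots,f_T$ be regular with $f_t(0)>0$. Every flow has size at most $C_r(\sigma)$. If (2) holds, there is a flow of size $C_r(\sigma)/2200$.*

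We obtain the flow from the level sets of the cost of the best partial schedule, with two adjustments. A logarithmic term keeps neighboring level sets close together. We also use the *variance* of a level set as the height of the path. This discounts motion at small scales enough to avoid a loss proportional to the number of scales.

**Proof.** Relabel the steps so that $r=0$. Replacing $f_t(x)$ by $f_t(\sigma x)/\sigma^2$, we may assume $\sigma=1$. Write $C=C_0(1)$.

*Flows are smaller than cuts.* Given a flow and a schedule, put $\rho_1=0$ and $\rho_t=\min\{1,Q_t^2/x_t^2\}$ for $t\ge2$, so that $\rho_{T+1}=1$. If $Q_t>x_t$, then $\rho_{t+1}\le\rho_t$. Otherwise Cauchy–Schwarz gives
$$\rho_{t+1}\le\rho_t+\frac{(Q_{t+1}-Q_t)^2}{x_{t+1}^2-x_t^2}.$$
Summing over $t$, taking expectations and using (6) shows that $K$ is at most the cost of the schedule.

*Level sets.* Let $h_t(s)=f_t(\sqrt s)$. Regularity gives $h_t(\alpha s)\le\alpha h_t(s)$ for $\alpha\ge1$. For $s>0$, define
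$$\Psi_t(s)=-A\log s+\inf\Big\{\sum_{j<t}\frac{f_j(x_j)}{x_{j+1}^2-x_j^2}\ :\ 0=x_1<\dots<x_t\le\sqrt s\Big\}.$$
This function decreases from $+\infty$ to $-\infty$ in $s$, and it is nondecreasing in $t$. For $u>0$,
$$\Psi_t(es)\le\Psi_t(s)-A,\qquad \Psi_{t+1}\big(s+h_t(s)/u\big)\le\Psi_t(s)+u.$$
The second inequality follows by extending a partial schedule with $x_{t+1}^2=x_t^2+h_t(s)/u$.

Set $p_t(k)=\inf\{s>0:\Psi_t(s)\le k\}$. It is positive, nonincreasing in $k$, and nondecreasing in $t$. By the last display and the continuity of $h_t$,
$$p_t(k-A)\le e\,p_t(k),\qquad p_{t+1}(k)\le p_t(k-u)+\frac{h_t(p_t(k-u))}{u}.\tag{7}$$
Moreover, $p_1(k)=e^{-k/A}$, and $p_{T+1}(k)\ge1$ for $k\le C$.

Put $q_t=\min\{1,p_t\}$. Choose an integer $M$ so large that $\mu=C/(2M)\le\min_th_t(0)$, and let $\mathcal K=\{C/2+i\mu:1\le i\le M\}$. Fix $t$ and write $\delta(k)=q_{t+1}(k)-q_t(k)\in[0,1]$. We claim that
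$$\mu\sum_{k\in\mathcal K}\delta(k)^2\,\mathbf 1\{q_t(k)\le x\}\le270f_t(x)\qquad(x\ge0).\tag{8}$$

*Proof of the claim.* It suffices to treat $0<x\le1$. Let $\mathcal K_x$ be the set of indices that contribute a nonzero term. Assume it is nonempty, and let $k_0$ be its smallest element. Since $\delta(k_0)>0$, we have $p_t(k_0)=q_t(k_0)\le x$. By (7), $p_t\le ex$ on $[k_0-A,\infty)$. With $H=h_t(ex)$, (7) also gives
$$\delta(k)\le p_t(k-u)-p_t(k)+H/u\qquad(k\in\mathcal K_x,\ 0<u\le k-k_0+A).\tag{9}$$
Because $\mu\le H$, for any $k^*\in\mathcal K$ and $0<\alpha\le1$ we have
$$\mu\sum_{k\in\mathcal K}\min\Big\{\alpha,\frac{2H}{|k-k^*|}\Big\}^2\le\mu\alpha^2+2\int_0^\infty\min\Big\{\alpha,\frac{2H}u\Big\}^2du\le9H\alpha.\tag{10}$$

For $k\in\mathcal K_x$, put $u(k)=2H/\delta(k)$. The indices with $u(k)>k-k_0+A$ satisfy $\delta(k)\le\min\{1,\,2H/A,\,2H/(k-k_0)\}$. By (10), they contribute at most $9H\min\{1,2H/A\}$ to (8).

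For each remaining index, (9) shows that $p_t$ drops by at least $\delta(k)/2$ across the interval $[k-u(k),k]\subset[k_0-A,\infty)$. Scan these indices in decreasing order of $\delta$, and select one whenever its interval is disjoint from those already selected. The total drop of $p_t$ is at most $ex$, so the selected indices satisfy $\sum\delta(k^*)\le2ex$.

The interval of every scanned $k$ meets that of a selected $k^*$ with $\delta(k^*)\ge\delta(k)$. Then $|k-k^*|\le\max\{u(k),u(k^*)\}=u(k)$, so
$$\delta(k)\le\min\{\delta(k^*),\,2H/|k-k^*|\}.$$
Applying (10) to each selected index, we conclude that the left side of (8) is at most
$$9H\min\{1,2H/A\}+18eHx.$$

By regularity, $H\le e\,h_t(x)$ and $x\,h_t(x)\le h_t(x^2)=f_t(x)$. Condition (2) leaves two cases.

- If $h_t(x)\le Ax$, then $2H/A\le2ex$, and the bound is at most $36e^2f_t(x)$.
- If $h_t(x)\le2h_t(0)$, the bound is at most $18e\,f_t(0)+18e^2f_t(x)$.

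Both are below $270f_t(x)$, which proves (8).

*The flow.* Let $\mathbf k$ be uniform on $\mathcal K$. Set $Q_1=0$ and $Q_t=q_t(\mathbf k)$ for $t\ge2$. This sequence is nondecreasing and ends at $1$. For $t\ge2$, (8) is exactly (6) with $K=C/540$.

For $t=1$, note that $q_1(\mathbf k)\le x_0:=e^{-C/(2A)}$. Using $ye^{-y/2}\le1$ and (2),
$$Ax_0^2\le Cx_0^2\le Ae^{-C/(2A)}\le f_1(0).$$
In particular, $f_1(x_0)\le2f_1(0)$. Therefore (8) yields
$$C\,\mathbb EQ_2^2\le2\cdot540f_1(x_0)+2Cx_0^2\le2162f_1(0),$$
and (6) holds at every step with $K=C/2200$. ∎

### 4.2 From flows to learning problems

It is convenient to let the loss change from step to step. A *staged problem* has a finite data space, a deterministic starting point, and a finitely valued seed $U$ independent of the data. It has smooth Lipschitz losses $\ell_{u,t}$ for $t\le T+1$, each real-valued and $R$-subgaussian at every parameter. Step $t$ and the statistics $V_t,\Gamma_t$ use $\ell_{U,t}$, while $\mathrm{gen}$ and $\Delta$ use $\ell_{U,T+1}$. The next lemma, proved in Appendix B, shows that this freedom costs one coordinate.

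**Lemma 6.** *For every staged problem and every $\nu>0$, there is a problem with one more coordinate and a bounded $C^\infty$ loss that has the same $\mathrm{gen}$ and $V_t$. For $x\le\bar\sigma$, its $\Gamma_t(x)$ and $\Delta(x)$ exceed the staged values by at most $\nu x^2$. Near its $t$-th iterate, its loss differs from $\ell_{U,t}$ by an affine function.*

In the construction below, part of each move is made by the population gradient and the rest by the gradient noise.

**Lemma 7.** *Let $J_1,\dots,J_r$ be disjoint, with a union $J$ of size $m\ge n/2$. Let the integer $K\ge1$ and $\varepsilon>0$ satisfy $4\varepsilon^2b_tK<\eta_t^2v_t$ for $t\le r$. Let $\varepsilon=Q_{r+1}\le\dots\le Q_{T+1}$ be a finitely valued random sequence with $Q_{T+1}\ge\sigma$. Suppose that $Q_{t+1}-Q_t=a_t+a_t'$, where $a_t,a_t'\ge0$ are functions of $Q$, $a_t'=0$ unless $J_t\subseteq J$, and*
$$36K\,\mathbb E\big[a_t^2\mathbf 1\{Q_t\le x\}\big]\le\eta_t^2\gamma_t(x)\ \ (x\ge0),\qquad K\,\mathbb E\big[(a_t')^2\big]\le\eta_t^2v_t.\tag{11}$$
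*Then some problem in dimension $K+2$ obeys the profile and has*
$$\mathrm{gen}=\min\big\{R\sqrt{K/(6n)},\ D(\sigma)/6\big\}.$$
*Its loss is bounded, $C^\infty$, and affine near every iterate.*

**Proof.** We build a staged problem. The data are uniform on $\{\pm1\}^K\times[2n]$, and $z_1,\dots,z_K$ denote the sign coordinates of $z$. The parameter is $w=(\theta,y)\in\mathbb R^K\times\mathbb R$, started at $\theta_i=\varepsilon$ and $y=0$. The seed consists of independent copies $Q^1,\dots,Q^K$ of $Q$, with increments $a_{t,i}+a'_{t,i}$.

We first note that gradient noise can be prescribed freely. At each step, the set $P$ of reachable parameters is finite. Given vectors $\zeta(p,z)$ with $\mathbb E\zeta(p,Z)=0$, consider
$$\sum_{p\in P}\chi\Big(\frac{w-p}{\rho}\Big)\langle\zeta(p,z),w-p\rangle,$$
where $\chi$ is a smooth compactly supported cutoff equal to $1$ near the origin. This function has mean zero at every $w$, so it does not affect $\bar g$. For small $\rho$, it is bounded by $R$ in absolute value, hence $R$-subgaussian, and near each $p$ it is affine with gradient $\zeta(p,z)$. We call it the *noise term* with gradient $\zeta$.

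*Reading the sample.* Assign distinct powers of $m+1$ to the data points and subtract the mean. This gives a centered function $\iota$ whose sum over $m$ examples determines which data points occurred. For $t\le r$, let the loss be the noise term with gradient
$$-\frac{b_t}{\eta_t}\big(2\varepsilon z_1,\dots,2\varepsilon z_K,\ \varepsilon'\iota(z)\big).$$
Then $\Gamma_t=0$, and $\eta_t^2V_t=b_t(4\varepsilon^2K+\varepsilon'^2\mathbb E\iota^2)\le\eta_t^2v_t$ for small $\varepsilon'>0$.

After these steps, $\theta_i=\varepsilon(1+2N_i)$, where $N_i=\sum_{j\in J}Z_{j,i}$. So $|\theta_i|\ge\varepsilon$, and the sign $\omega_i$ of $\theta_i$ satisfies $\omega_iN_i=|N_i|$. The coordinate $y$ determines the set $\mathcal M=\{Z_j:j\in J\}$, whose probability $\pi$ under the data distribution is at most $1/2$.

*Moving the bits.* Let $\psi$ be smooth, with $|\psi'|\le1$ and $\psi'(\theta)=\operatorname{sign}\theta$ for $|\theta|\ge\varepsilon/2$. For $r<t\le T$, let the loss be $-\eta_t^{-1}\sum_ia_{t,i}\psi(\theta_i)$ plus the noise term with gradient
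$$-\frac1{\eta_t}\big(\omega_1a'_{t,1},\dots,\omega_Ka'_{t,K},\,0\big)\,\frac{\mathbf 1\{z\in\mathcal M\}-\pi}{1-\pi}.$$
Here $\omega$, $\mathcal M$ and $\pi$ are read from the current parameter. The last fraction has mean zero and equals $1$ on every example indexed by $J$.

By induction, step $t$ leaves $y$ and the signs unchanged, and it increases $|\theta_i|$ by $a_{t,i}+a'_{t,i}$. Thus $|\theta_i|\ge Q_t^i$ at time $t$, and the iterates do not depend on examples outside $J$. By (11), $\eta_t^2V_t=K\,\mathbb E[(a_t')^2]\le\eta_t^2v_t$.

Since $Q_t^i\ge\varepsilon$, the value $\psi'(\theta_i+x\xi_i)$ differs from $\omega_i$ only if $\omega_ix\xi_i<-Q_t^i/2$. This has conditional probability at most $\frac12e^{-(Q_t^i)^2/(8x^2)}$. By (11) and regularity,
$$\begin{aligned}
\eta_t^2\Gamma_t(x)&\le2K\,\mathbb E\big[a_t^2e^{-Q_t^2/(8x^2)}\big]
=2K\int_0^\infty e^{-u}\,\mathbb E\big[a_t^2\mathbf 1\{Q_t\le x\sqrt{8u}\}\big]du\\
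&\le\frac{\eta_t^2\gamma_t(x)}{18}\int_0^\infty e^{-u}(1+8u)\,du=\frac{\eta_t^2\gamma_t(x)}2.
\end{aligned}$$

*Evaluating the output.* For $R'\in(0,R]$, let the final loss be $-R'K^{-1/2}\sum_iz_i\psi'(\theta_i)$. It is centered and $R$-subgaussian at every parameter. Hölder's inequality gives $\mathbb E|N_1|\ge(\mathbb EN_1^2)^{3/2}/(\mathbb EN_1^4)^{1/2}\ge\sqrt{m/3}$, so
$$\mathrm{gen}=\frac{R'\sqrt K}{n}\,\mathbb E|N_1|\ge R'\sqrt{\frac K{6n}}.$$
Choose $R'$ so that $\mathrm{gen}$ has the value stated in the lemma. The test-set term in $\Delta$ vanishes, and the same Gaussian tail bound gives
$$\Delta(x)=\frac{R'}{n\sqrt K}\sum_i\mathbb E\big[|N_i|\big(1-\omega_i\psi'(\theta_i+x\xi_i)\big)\big]\le\mathrm{gen}\cdot e^{-\sigma^2/(8x^2)}.$$
Now $e^{-\sigma^2/(8x^2)}\le3\min\{1,x^2/\sigma^2\}$, while regularity gives $D(x)\ge D(\sigma)\min\{1,x^2/\sigma^2\}$. Hence $\Delta(x)\le D(x)/2$.

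On $[0,\bar\sigma]$, every regular function is at least a positive multiple of $x^2$. Lemma 6 with small $\nu$ therefore yields a problem that obeys the profile. Each staged loss is affine near the iterate at which it is used, and Lemma 6 preserves this property. ∎

### 4.3 The proof of Theorem 1

For the upper bound, let $I_t(x)=I(S;W_t+x\xi\mid W_1)$. Then $I_1=0$, and $I(S;W+x\xi)\le I_{T+1}(x)$ because $W_1$ is independent of $S$. We use the following lemma, proved in Appendix A. Its first part is the argument of Neu et al., with the choice of reference point simplified as in Wang and Mao (2022).

**Lemma 8.** *For $0\le x<y$,*
$$I_{t+1}(y)\le I_t(x)+\frac{\eta_t^2\big(\sqrt{V_t}+\sqrt{\Gamma_t(x)}\big)^2}{2(y^2-x^2)}.\tag{12}$$
*If $J_t$ is disjoint from all earlier batches, then also*
$$I_{t+1}(y)\le I_t(x)+\frac{\eta_t^2\Gamma_t(x)}{2(y^2-x^2)}+\frac{\eta_t^2V_t}{2y^2}.\tag{13}$$

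The last term of (12) is at most $f_t(x)/(y^2-x^2)$. Summing along a schedule and applying (1) proves (3).

For (4), put $c_0=72\cdot2200$ and $K=\lfloor C_r(\sigma)/c_0\rfloor\ge C_r(\sigma)/(2c_0)$. Theorem 5 provides a flow $Q$ of size $72K$. Assign its increment at step $t$ to $a_t'$ if $\gamma_t(Q_t)<v_t$, and to $a_t$ otherwise. In particular, $a_t'=0$ when $v_t\le\gamma_t(0)$.

Applying (6) at the largest possible value of $Q_t$ with $\gamma_t(Q_t)<v_t$, if there is one, gives $72K\,\mathbb E[(a_t')^2]\le2\eta_t^2v_t$. The quantity $72K\,\mathbb E[a_t^2\mathbf 1\{Q_t\le x\}]$ vanishes if $\gamma_t(x)<v_t$. Otherwise it is at most $f_t(x)\le2\eta_t^2\gamma_t(x)$.

So (11) holds, and it continues to hold when $Q$ is replaced by $Q+\varepsilon$. Lemma 7 with a sufficiently small $\varepsilon$ completes the proof. ∎

## 5. Extensions

### 5.1 One pass with the classical step size

In a single pass, the gradient noise is a martingale difference. It cannot push a bit steadily in one direction, so variance and sensitivity are no longer interchangeable. Flows still determine the worst case for the basic smooth profile.

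**Theorem 9.** *Let $T=n$, $J_t=\{t\}$ and $\eta_t=\eta$. Take $R=\bar\sigma=v_t=1$ and $\gamma_t(x)=D(x)=x^2$. There are universal constants $c_1,n_0$ such that*
$$\mathcal G\asymp\eta\sqrt{\frac n{\log n}}\qquad\text{whenever }n\ge n_0\text{ and }\ c_1\frac{\sqrt{\log n}}n\le\eta\le\sqrt{\frac{\log n}n}.$$

For $\eta\le n^{-1/2}$, the bound (3) is only of order $(\eta^2n)^{1/3}$ here. It does not vanish at $\eta=n^{-1/2}$, a limitation noted by Neu et al. Theorem 9 shows that their statistics do guarantee generalization at this step size, at the exact rate $1/\sqrt{\log n}$.

**Proof.** Let $\varrho=n^{1/(2n)}$, so that $\varrho-1\ge\log n/(2n)$. Sum (13) along $x_t^2=\varrho^{t-1}/n$. Since $I_1=0$ at every scale,
$$I_{n+1}(n^{-1/4})\le\frac{n\eta^2}{2(\varrho-1)}+\frac{n\eta^2}2\sum_{t\ge1}\varrho^{-t}\le\frac{2\eta^2n^2}{\log n}.$$
By (1), $\mathcal G\le2\eta\sqrt{n/\log n}+n^{-1/2}$, which proves the upper bound.

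For the lower bound, take $r=\lceil n/2\rceil$, $\sigma=1$ and $\varepsilon=1/n$. Consider the auxiliary budget $f(x)=\eta^2(\varepsilon^2+x^2)$, and let $C$ be its minimum cut after time $r$. Condition (5) holds for large $n$ with $\lambda=\log(1+n^2)$. Hence (2) holds, and
$$\frac{\eta^2n^2}{72\lambda}\le C\le\frac{\eta^2n^2}\lambda.$$
For large $c_1$, we have $K=\lfloor C/c_0\rfloor\ge1$. Let $Q$ be a flow of size $72K$.

We apply Lemma 7 to $Q+\varepsilon$ with $a_t'=0$. The quantity $72K\,\mathbb E[a_t^2\mathbf 1\{Q_t+\varepsilon\le x\}]$ is zero for $x<\varepsilon$, and at most $f(x-\varepsilon)\le\eta^2x^2$ otherwise. Also $4\varepsilon^2K\le4\eta^2/(c_0\lambda)<\eta^2$. The lemma gives $\mathcal G\ge\min\{\sqrt{K/(6n)},1/6\}$, which has the claimed order. ∎

### 5.2 The exact constant for the mutual information

For the mutual information itself, the optimized schedule can be asymptotically exact, already on a quadratic loss. Suppose that $\eta_t=\eta$, $V_t\le v$ and $\Gamma_t(x)\le\beta^2x^2$, and write $\beta^2\sigma^2/v=e^\kappa$ with $\kappa>2$. The upper bound of Lemma 2 used only the monotonicity of $F$. It therefore applies to $F(x)=(\sqrt v+\beta x)^2$, for which direct integration gives $\Phi(\sigma)\ge(\kappa-2)/\beta^2$. Inequality (12), which needs no assumption on the loss values, then yields
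$$I(S;W+\sigma\xi)\le\frac{\beta^2\tau^2}{2(\kappa-2)}.$$

Now run full-batch gradient descent from the origin on $-\frac{\beta}{2\sqrt d}\|w\|^2-\langle w,z\rangle$, with $Z\sim\mathcal N(0,\frac{nv}dI_d)$. Then $V_t=v$ and $\Gamma_t(x)=\beta^2x^2$. The output is a multiple of the sample mean, and
$$I(S;W+\sigma\xi)=\frac d2\log\Big(1+e^{-\kappa}\big((1+\eta\beta/\sqrt d)^T-1\big)^2\Big).$$
Take $\beta\tau=\kappa\sqrt d$ and let $T\to\infty$. The information tends to $\frac d2\log(e^\kappa-1+e^{-\kappa})$, which is $(1+o(1))\beta^2\tau^2/(2\kappa)$ as $\kappa\to\infty$. So the leading constant cannot be improved.

## 6. Discussion

The virtual random walk was introduced as a proof device. Our results show that its schedule is also the dual variable of a transport problem, whose value measures how much of the sample SGD can store robustly. In the setting of Theorem 1, any substantial improvement of the bound must use information beyond the three statistics. The gradient dispersion of Wang and Mao (2022) and the weight covariance of Peng et al. (2025) are examples of such information. Hessians at the iterates alone will not help, since they vanish in our construction.

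These are worst-case statements, and they do not show that the bound is accurate for a particular neural network. Our losses are engineered, and their derivatives are large away from the path. The lower bounds therefore do not extend automatically to classes with a global smoothness constraint.

Three gaps remain. We do not know whether condition (2) can be removed from Theorem 5. Our matching bounds concern errors of order at least $R/\sqrt n$. Finally, for one-pass SGD with separate constraints on variance and sensitivity, we have determined the worst case only for the profile of Theorem 9. Inequality (13) suggests the appropriate notion of cut for general profiles.

## Appendix A. The proof of Lemma 8

We may assume that the right-hand sides are finite. Let $\xi'$ be an independent copy of $\xi$, and put
$$Y=W_t+x\xi,\qquad Y'=Y-\eta_tG_t+\sqrt{y^2-x^2}\,\xi'.$$
Then $I_{t+1}(y)=I(S;Y'\mid W_1)\le I_t(x)+I(S;Y'\mid Y,W_1)$.

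Given $(S,W_1,Y)$, the vector $Y'$ is Gaussian. The last mutual information is at most its expected relative entropy from the Gaussian with the same covariance and mean $Y-\eta_t\bar g(Y)$. This equals
$$\frac{\eta_t^2\,\mathbb E\|G_t-\bar g(Y)\|^2}{2(y^2-x^2)},$$
and the triangle inequality in $L^2$ gives (12).

For (13), let $X=W_t-\eta_t\bar g(W_t)$. The same argument, with $\bar g(W_t)$ in place of $G_t$, gives
$$I(S;X+y\xi\mid W_1)\le I_t(x)+\frac{\eta_t^2\Gamma_t(x)}{2(y^2-x^2)}.$$
Let $p$ be the density of $X+y\xi$ given $W_1$. The function $\log p(w)+\|w\|^2/(2y^2)$ is a log-Laplace transform, and hence convex. With $\zeta=W_{t+1}-X$, it follows that
$$-\log p(w+\zeta)\le-\log p(w)-\langle\nabla\log p(w),\zeta\rangle+\frac{\|\zeta\|^2}{2y^2}.$$

Take expectations at $w=X+y\xi$. The score $\nabla\log p(w)$ is a conditional expectation of $-\xi/y$, so it is square-integrable. Since the batch is fresh, $\mathbb E[\zeta\mid W_1,X,\xi]=0$, and the inner product has mean zero. Entropy is at most cross-entropy, so the conditional differential entropy of $W_{t+1}+y\xi$ exceeds that of $X+y\xi$ by at most $\eta_t^2V_t/(2y^2)$. Given $(S,W_1)$, both vectors have the entropy of $y\xi$. Subtracting it proves (13). ∎

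## Appendix B. The proof of Lemma 6

We add a clock coordinate $s$. Label the values of $U$ by positive integers, and let $\Lambda\ge1$ exceed the norms of the finitely many possible staged iterates. Put $s_{u,t}=8\Lambda((T+1)u+t)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on the ball of radius $2$ and to $0$ outside the ball of radius $3$. Define
$$\ell((s,w),z)=\sum_{u,t}\chi\Big(\frac{(s-s_{u,t},\,w)}{\Lambda}\Big)\Big[\ell_{u,t}(w,z)-\frac{8\Lambda}{\eta_t}(s-s_{u,t})\Big],$$
where the linear term is omitted for $t=T+1$. This loss is smooth and bounded, and we add a constant to make it positive. The summands have disjoint supports, so the loss is $R$-subgaussian at every parameter.

Start the clock at $s_{U,1}$. By induction, the $t$-th iterate is $(s_{U,t},W_t)$, where $W_t$ is the staged iterate. Within distance $\Lambda$ of this point, $\ell$ equals $\ell_{U,t}$ plus a data-independent affine function, which is constant for $t=T+1$. So $\mathrm{gen}$ and $V_t$ are unchanged, and the integrands defining $\Gamma_t(x)$ and $\Delta(x)$ are unchanged on the event $\|x\xi\|\le\Lambda$.

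The complementary event has probability $O(x^4/\Lambda^4)$, where the implied constants may depend on the staged problem and the step sizes. The new loss is $O(\Lambda^2)$ and its gradient is $O(\Lambda)$. The staged losses are Lipschitz, and $\mathbb E[\|x\xi\|\mathbf 1\{\|x\xi\|>\Lambda\}]=O(x^4/\Lambda^3)$. Both statistics therefore change by $O(x^4/\Lambda^2)$. For large $\Lambda$, this is at most $\nu x^2$ throughout $[0,\bar\sigma]$. ∎
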